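# Local linear smoothing for sparse varying coefficient models at the limits of sparsity and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study time varying coefficient models with $p$ covariates, at most $s$ of which are relevant. The errors are martingale differences, and the covariates are strongly mixing at a polynomial rate $k^{-a}$. The oracle inequality of Lee and Mammen for this model needs polynomial dimension, and sparsity below the square root of the local sample size. We show that the actual constraint is a joint one. It is expressed by a critical length $\ell_*$, with $\log_2^2\ell_*=(2/a)\log_2p+(1+1/a)^2\log_2^2s$. A new penalized local linear estimator satisfies an oracle inequality once its window is slightly longer than $\ell_*$. Up to factors $n^{o(1)}$, the minimax error per relevant function is $n^{-2/5}+(\ell_*/n)^2$. This holds at every sparsity level for standardized uncorrelated covariates, and in a polynomial range of sparsity for unknown covariances. In part of this region the group LASSO is inconsistent for every choice of its tuning parameters.

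**MSC 2020 subject classifications:** Primary 62G08, 62M10; secondary 62C20.

**Keywords and phrases:** Time varying coefficient models, kernel method, strong mixing, oracle inequality, minimax rate, group LASSO.

## 1. Introduction

Time varying coefficient models describe regression relationships that drift slowly. A kernel estimator with bandwidth $h$ fits such a model on windows of about $nh$ observations. When the covariates are numerous and serially dependent, it is natural to ask how long these windows have to be.

Lee and Mammen [10] introduced a group LASSO for local linear smoothing and proved an oracle inequality for it. For bounded covariates and $s_0$ nonzero coefficient functions, their Theorems 3.1 and 3.2 give

$$\sum_{j=1}^p\|\tilde m_j-m_j^0\|=O_p\Big(s_0\Big\{\sqrt{\log p/(nh)}+s_0h^2\Big\}\Big).\tag{1.1}$$

If the strong mixing coefficients are of order $k^{-a}$, their conditions require $p=o((nh)^{a/4})$ and $s_0=o(\min\{\sqrt{nh},1/h\})$.

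For independent observations, minimax theory was developed by Klopp and Pensky [7]. Much of the theory for dependent data uses $\beta$-mixing, which permits coupling with independent blocks, or Gaussianity; see Wong et al. [19], Deb and Mukherjee [5] and Wang et al. [18]. Strong mixing provides no such dimension-free coupling. The closest recent work is Bodelet et al. [1], who treat a local LASSO under near-epoch dependence and bound its bias through the largest eigenvalue of the active covariance matrix. Their assumptions are not comparable with ours. They also lead to polynomial dimension and to sparsity of order at most $\sqrt{nh}$.

Our results are organized around the length $\ell_*$ defined by

$$\log^2\ell_*=\frac2a\log p+\Big(1+\frac1a\Big)^2\log^2s,\tag{1.2}$$

where $s\ge s_0$. Throughout, $\log$ is taken to base 2.

Our first contribution is an oracle inequality for windows with $nh\ge n^\eta\ell_*$, where $\eta>0$ is arbitrary. It allows superpolynomial dimension and replaces the bias $s_0h^2$ in (1.1) by $h^2$. If the covariances are known, the sparsity can be almost $(nh)^{a/(a+1)}$. The second contribution is a matching lower bound, which shows that both terms in (1.2) are needed, with these constants. The third is a proof that the group LASSO cannot reach this frontier.

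These gains have a price. We assume two-sided eigenvalue bounds, whereas [10] needs only a population compatibility condition. Our estimator involves a combinatorial search, and we claim no efficient algorithm for it. For unknown covariances we also need $s^{2+1/a}$ to be smaller than $nh$.

The method is to test each candidate fit against the design. Two candidates that pass the test cannot give similar predictions unless their coefficients are similar. A fixed candidate passes with high probability. No bound on the Gram matrix over all sparse vectors is needed.

Several ingredients are borrowed. Arguing for a fixed signal follows Candès and Plan [4]. Majority votes over blocks come from median-of-means methods [12], which Lovas and Tukora [11] study under strong mixing. Our test uses proximal iterations [14] with decreasing penalties, as in [20]. The auxiliary mixing inequalities build on Bradley's [2] description of strong mixing as "$\rho$-mixing except on small sets", on the use of Grothendieck factorization to discard small sets [9], and on moment recursions for $\rho$-mixing sequences [15].

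Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and methodology

We observe

$$Y_i=\sum_{j=1}^pX_i^{(j)}m_j^0(Z_i)+\epsilon_i,\qquad Z_i=i/n,\quad 1\le i\le n,\tag{2.1}$$

with $p\ge2$. Let $A^0=\{j:m_j^0\not\equiv0\}$ and $s_0=|A^0|\ge1$, and let $s\ge s_0$ be a known bound. Put $\Sigma_i=E\mathbf X_i\mathbf X_i^\top$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2[0,1]$ norm of a function or the operator norm of a matrix.

For $\theta=(\mathbf m,\mathbf m^{(1)})$, define

$$\|\theta_j\|^2=\|m_j\|^2+h^2\|m_j^{(1)}\|^2,\qquad \|\theta\|^2=\sum_j\|\theta_j\|^2,\qquad P(\theta)=\sum_j\|\theta_j\|.$$

Let $(\mathcal X\theta)_i(z)=\mathbf X_i^\top\{\mathbf m(z)+\mathbf m^{(1)}(z)(Z_i-z)\}$. With $K_h=K(\cdot/h)/h$, put

$$\|f\|_n^2=\frac1n\sum_i\int_0^1f_i(z)^2K_h(z-Z_i)\,dz,\qquad L(\theta)=\|Y-\mathcal X\theta\|_n^2,\qquad S(\theta)=\|\mathcal X\theta\|_n^2.$$

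The true parameter is $\theta^0=(\mathbf m^0,(\mathbf m^0)')$. The group LASSO $\tilde\theta$ of [10] minimizes $L+\lambda_1P$.

Our construction uses the constants $a,\Lambda,\eta$ of Section 3. Set

$$\ell=\lceil n^{\eta/4}s^{1+1/a}\rceil,\qquad B=\lfloor n^{1-\eta/4}h/\ell\rfloor,\qquad N=B\ell,\qquad \tau=(\log n)^{-2}.$$

Cut $\{1,\dots,n\}$ into consecutive *segments* of length $N$, ignoring a remainder. Cut each segment into $B$ *blocks* of length $\ell$.

Within a segment $J$, the symbol $\operatorname{av}_b$ denotes the average over blocks, and "most blocks" means all but at most $\tau B$. Let $\hat\Sigma^b$ be the average of $\mathbf X_i\mathbf X_i^\top$ over block $b$, and $\hat\Sigma=\operatorname{av}_b\hat\Sigma^b$. Write $\|v\|_b^2=v^\top\hat\Sigma^bv$ and $\|v\|_J^2=v^\top\hat\Sigma v$.

We test pairs $(\beta,A)$, where $|A|\le s$ and $\beta\in\mathbb R^p$ is supported in $A$. There are two versions of the test.

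**Version U (unknown covariances).** Let $\mu_t=n(1+1/(2\Lambda))^{-t}$, and let $T$ be the first index with $\mu_T\le n^{-2}$. Given $F\supset A$, put $x_0=0$ and

$$x_t=\underset{\operatorname{supp}x\subset F}{\operatorname{argmin}}\ \tfrac12\|\beta-x\|_J^2+\mu_t|x|_1+\tfrac12|x-x_{t-1}|^2,\qquad1\le t\le T.\tag{2.2}$$

Let $g_t^b=\hat\Sigma^b(\beta-x_t)$ and $g_t=\operatorname{av}_bg_t^b$. The pair *passes on $J$* if, for some $F\supset A$:

- (U1) $\operatorname{av}_b(\|\hat\Sigma^b_{FF}\|-\Lambda)_+\le\tau$.
- (U2) For each $1\le t\le T$ and $j\le p$, most blocks satisfy $|g_{tj}^b-g_{tj}I(j\in F)|\le\mu_t/4$.
- (U3) $|x_T-\beta|\le1/n$.

**Version K (known covariances).** Let $\mathbf W_i=\Sigma_i^{-1}\mathbf X_i$. Let $\hat\Gamma^b$ and $\hat\Omega^b$ be the block averages of $\mathbf W_i\mathbf X_i^\top$ and $\mathbf W_i\mathbf W_i^\top$. Put $\nu_t=n^{1-t\eta/16}$ and $T'=\lceil48/\eta\rceil$. Let $c_t$ be $\beta$ with each entry clipped to $[-\nu_t,\nu_t]$. The pair *passes on $J$* if:

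- (K1) $\|\hat\Sigma_{AA}\|\le2\Lambda$ and $|\beta|_\infty\le n$.
- (K2) Most blocks satisfy $\|\hat\Gamma^b_{AA}-I\|\le\tau$ and $\max\{\|\hat\Sigma^b_{AA}\|,\|\hat\Omega^b_{AA}\|\}\le2\Lambda$.
- (K3) For each $0\le t<T'$ and $j\le p$, most blocks satisfy $|(\hat\Gamma^bc_t-c_t)_j|\le\nu_{t+1}/4$.

In (U2) and (K3) the exceptional blocks may depend on $t$ and $j$.

Let $z_J$ be the mean of the $Z_i$ in $J$. Let $\mathcal J(z)$ be the set of segments on which $K((Z_i-z)/h)\ge\frac12\max K$ throughout. Consider $(\theta,A)$ with $|A|\le s$ and $\theta_j=0$ for $j\notin A$. We call it *admissible* if, for every $z\in[0,1]$, the pair

$$\big(\mathbf m(z)+\mathbf m^{(1)}(z)(z_J-z),\ A\big)\tag{2.3}$$

passes on at least three quarters of the segments $J\in\mathcal J(z)$. The candidate $(0,\emptyset)$ is always admissible.

Our estimator $(\hat\theta,\hat A)$ is any admissible candidate that minimizes

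$$L(\theta)+\lambda_1^2|A|\tag{2.4}$$

over all admissible candidates, up to an error of $1/n$.

## 3. Theoretical properties

### 3.1. Oracle inequality

The constants $d,\Lambda\ge1$, $\sigma,C_0,C_1>0$, $a>1$ and $0<\eta<1$ are fixed.

- (B1) $|X_i^{(j)}|\le d$. Given $\{\mathbf X_t,\epsilon_{t-1}:t\le i\}$, the error $\epsilon_i$ has mean zero and variance at most $\sigma^2$.
- (B2) $K$ is a symmetric Lipschitz density supported in $[-1,1]$.
- (B3) Each $m_j^0$ has an absolutely continuous derivative, $\sup|m_j^0|\le C_1$ and $\|(m_j^0)''\|\le C_1$.
- (B4) The eigenvalues of every $\Sigma_i$ lie in $[\Lambda^{-1},\Lambda]$.
- (B5) For all $t,k\ge1$, $G\in\sigma(\mathbf X_i:i\le t)$ and $H\in\sigma(\mathbf X_i:i\ge t+k)$, we have $|\Pr(G\cap H)-\Pr(G)\Pr(H)|\le C_0k^{-a}$.
- (B6) $h\to0$, $nh^2\to\infty$ and $nh\ge n^\eta\ell_*$.

Each version needs one further assumption.

- (BU) $nh\ge n^\eta s^{2+1/a}$ and $s\omega_n\to0$. Here $\omega_n$ is the largest absolute entry of $\Sigma_i-\Sigma_{i'}$ over $|i-i'|\le nh$.
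- (BK) $|\mathbf W_i|_\infty\le d$.

Put $\Phi_n=\log n$ in Version U and $\Phi_n=1$ in Version K. The letters $c,C$ denote positive constants that depend only on the fixed constants and on $K$.

Two lemmas take the place of the compatibility condition. The first is deterministic.

**Lemma 3.1.** *Let $s\le n$, with $n$ large. If $(\beta,A)$ and $(\beta',A')$ both pass on $J$, then*
$$|\beta-\beta'|^2\le C\Phi_n\|\beta-\beta'\|_J^2+Cn^{-2}.$$

**Lemma 3.2.** *Assume (B1) and (B4)–(B6), together with (BU) or (BK) according to the version. For large $n$, each nonrandom pair $(\beta,A)$ with $|\beta|_\infty\le n$ passes on a given segment with probability at least $1-n^{-c}$.*

**Theorem 3.1.** *Assume (B1)–(B6), together with (BU) or (BK) according to the version. Suppose that*
$$\lambda_1\Big/\Big(\sqrt{\Phi_n\log p/(nh)}+h^2\Big)\to\infty.$$
*Then, with probability tending to one, $|\hat A|\le Cs_0$ and*
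$$S(\hat\theta-\theta^0)+\Phi_n^{-1}\|\hat\theta-\theta^0\|^2+\Phi_n^{-1/2}\lambda_1P(\hat\theta-\theta^0)\le C\lambda_1^2s_0.\tag{3.1}$$

**Remark 3.1.** Take $s=s_0$ and $h\ge n^{-1/4}$, which includes the usual order $n^{-1/5}$. For bounded covariates, conditions (A5)–(A7) of [10] make $p$ polynomial and give $\omega_n=O(h)$ and $s=o(1/h)$. Since $1/h\le(nh)^{1/3}$, they imply (B6) and (BU) for small $\eta$.

In that range Theorem 3.1 holds with $\Phi_n=1$ in Version U as well. Indeed, Lemma A.3 and display (A.7) of [10], with (B4), give $S(\theta)\ge c\|\theta\|^2$ for all $\theta$ with at most $2s$ nonzero components, with probability tending to one. This can replace (A.7) below.

### 3.2. Inconsistency of group LASSO estimators

Let $\mathcal P_n^U$ be the set of laws satisfying (2.1), (B1), (B3)–(B5) and $s_0\le s$, for which $\Sigma_i$ does not depend on $i$. Let $\mathcal P_n^K\subset\mathcal P_n^U$ be the subset with $\Sigma_i=I$. Here and in Section 3.4, we suppose that $p\ge2s$ and that the finite limits

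$$\xi=\lim\frac{\log s}{\log n},\qquad\gamma=\lim\frac{2\log p}{a\log^2n}$$

exist. Then $\ell_*=n^{\varrho+o(1)}$, where

$$\varrho=\{\gamma+(1+1/a)^2\xi^2\}^{1/2}.$$

**Proposition 3.1.** *Let $0<\xi<1$ and $\sqrt\gamma+\xi/2>1$. There are laws in $\mathcal P_n^K$, with strictly stationary covariates and constant coefficients, under which the following holds with probability tending to one. For all $h,\lambda_1>0$, every group LASSO solution satisfies $P(\tilde\theta-\theta^0)\ge C_1s/10$.*

For example, take $a=3$, $\xi=0.2$ and $\gamma=0.85$. The proposition applies, but $\varrho<1$. Under the same laws, both versions of our estimator achieve $P(\hat\theta-\theta^0)\le sn^{-c}$ with suitable tuning.

### 3.3. Oracle properties

Write $\|g\|_c=\|g-\int g\|$. Suppose that $\|m_j^0\|\ge\delta_n$ for each nonzero $m_j^0$, and $\|m_j^0\|_c\ge\delta_n$ for each nonconstant one. Declare component $j$ nonzero if $\|\hat m_j\|>\delta_n/2$, and varying if $\|\hat m_j\|_c>\delta_n/2$.

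**Corollary 3.1.** *Under the conditions of Theorem 3.1, if $\lambda_1\sqrt{s_0\Phi_n}=o(\delta_n)$, then all components are classified correctly with probability tending to one. Refitting the selected model, at any bandwidth, then gives the oracle estimator.*

The corresponding condition in Theorem 3.4 of [10] is that the rate in (1.1) be $o(\delta_n)$.

### 3.4. Minimax rates

Let $D(\hat{\mathbf m})=s^{-1}\sum_j\|\hat m_j-m_j^0\|$ and $r_*=2\min\{1/5,\,1-\varrho\}$. The infima below run over all estimators.

**Theorem 3.2.**

*(i) Let $\varrho<1$ and $r<r_*$. With suitable tuning, Version K satisfies*
$$\sup_{\mathcal P_n^K}\Pr(D\ge n^{-r})\to0.$$
*Version U satisfies the same over $\mathcal P_n^U$ if $(2+1/a)\xi\le\max\{4/5,\varrho\}$.*

*(ii) If $\varrho<1$ and $r>r_*$, then $\liminf_n\inf\sup_{\mathcal P_n^K}\Pr(D\ge n^{-r})>0$.*

*(iii) If $\varrho>1$, then $\liminf_n\inf\sup_{\mathcal P_n^K}\Pr(D\ge C_1/2)\ge1/2$. This remains true for constant coefficients.*

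There are thus three phases. The classical exponent $2/5$ holds for $\varrho\le4/5$. The exponent decreases linearly for $4/5<\varrho<1$, and consistency is impossible for $\varrho>1$. The middle phase refers to the Sobolev condition (B3), which asks for less smoothness than the Taylor condition (A3) of [10].

## 4. Conclusion

Under polynomial strong mixing, sparsity and dimension jointly determine the shortest usable smoothing window, through (1.2). Local linear smoothing attains the resulting minimax exponent when the candidates are first tested against the design. It remains open whether this can be done in polynomial time, and whether the extra sparsity restriction for unknown covariances is necessary.

## Appendix

### A.1. Proof of Lemma 3.1

Put $e=\beta'-\beta$. Primes refer to the second pair.

**Version U.** Fix $t$. Let $\delta_t=x_t'-x_t$ and $v=\delta_t-e$, so that $g_t^b-g_t'^b=\hat\Sigma^bv$. The optimality conditions of (2.2) are

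$$g_{tj}-(x_{tj}-x_{t-1,j})\in\mu_t\,\partial|x_{tj}|,\qquad j\in F.$$

Consider $R_j=(\hat\Sigma v+\delta_t-\delta_{t-1})_j\,\delta_{tj}$. It vanishes outside $F\cup F'$. On $F\cap F'$ it is nonpositive, because subdifferentials are monotone. For $j\in F'\setminus F$, the optimality condition of the second pair gives $R_j\le(|g_{tj}|-\mu_t)|\delta_{tj}|$.

For such $j$, let $G_j$ be the set of blocks where (U2) holds for both pairs. Its proportion is $\pi_j\ge1-2\tau$, and on it $|(\hat\Sigma^bv)_j+g'_{tj}|\le\mu_t/2$. Put $w_j^b=1-I(b\in G_j)/\pi_j$. Since $g_{tj}=(\hat\Sigma v)_j+g'_{tj}$,

$$|g_{tj}|\le\mu_t/2+|\operatorname{av}_bw_j^b(\hat\Sigma^bv)_j|.$$

Note that $|w_j^b|\le1$ and $\operatorname{av}_b(w_j^b)^2\le4\tau$. Let $y^b$ be supported in $F'\setminus F$, with entries $\pm\delta_{tj}w_j^b$. For suitable signs, depending only on $j$,

$$\sum_{j\in F'\setminus F}R_j\le\operatorname{av}_b(y^b)^\top\hat\Sigma^bv\le\|v\|_J\big(\operatorname{av}_b\|y^b\|_b^2\big)^{1/2}.$$

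By (U1),

$$\operatorname{av}_b\|y^b\|_b^2\le\Lambda\operatorname{av}_b|y^b|^2+\tau|\delta_t|^2\le(4\Lambda+1)\tau|\delta_t|^2.$$

The set $F\setminus F'$ is treated symmetrically. Summing all the $R_j$ gives

$$\|v\|_J^2+v^\top\hat\Sigma e+|\delta_t|^2-\delta_{t-1}^\top\delta_t\le\tfrac12\|v\|_J^2+C\tau|\delta_t|^2.$$

Hence $(1-C\tau)|\delta_t|^2\le|\delta_{t-1}|^2+\|e\|_J^2$. As $\delta_0=0$ and $T=O(\log n)=o(1/\tau)$, we get $|\delta_T|^2\le2T\|e\|_J^2$. Finally, (U3) gives $|e|\le|\delta_T|+2/n$.

**Version K.** Let $H=A\cap A'$ and $Q=A\triangle A'$. Let $G$ be the set of blocks where (K2) holds for both pairs. For $b\in G$ and $v$ supported in $A\cup A'$,

$$|(\hat\Gamma^bv)_{A\cup A'}|\le C\|v\|_b\le C|v|,\qquad|(\hat\Gamma^bv-v)_H|\le2\tau|v|.\tag{A.1}$$

Some $b\in G$ has $\|e\|_b^2\le2\|e\|_J^2$. Therefore

$$|e_H|\le C\|e\|_J+2\tau|e|.\tag{A.2}$$

Let $Q_t=\{j\in Q:|e_j|>\nu_t\}$, so that $Q_0=\emptyset$. Put $v=c_t'-c_t$. Then $e-v$ is supported in $H\cup Q_t$, and $|e_j-v_j|\le|e_j|$.

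For $j\in Q_{t+1}\setminus Q_t$ we have $v_j=e_j$. By (K3), at least $B/2$ blocks of $G$ then satisfy $|(\hat\Gamma^bv)_j|\ge|e_j|/2$. Using (A.1),

$$|e_{Q_{t+1}\setminus Q_t}|^2\le C\operatorname{av}_bI(b\in G)\|v\|_b^2\le C\big(\|e\|_J^2+|e_H|^2+|e_{Q_t}|^2\big).$$

Since $T'$ is bounded and $\nu_{T'}\le n^{-2}$, iteration gives $|e_Q|^2\le C(\|e\|_J^2+|e_H|^2)+2sn^{-4}$. Together with (A.2) and $\tau\to0$, this proves the claim. □

### A.2. Proof of Lemma 3.2

We use Grothendieck's theorem in factorization form [13, Theorem 2.1]. If a real bilinear form on $\ell_\infty^k\times\ell_\infty^{k'}$ has norm $M$, then there are probability measures $\pi,\pi'$ such that its absolute value at any $(U,V)$ is at most $2M\|U\|_{L_2(\pi)}\|V\|_{L_2(\pi')}$.

For finite $\sigma$-fields $\mathcal A,\mathcal B$ with strong mixing coefficient $\alpha$, the covariance is such a form, with $M\le4\alpha$. Thus

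$$|\operatorname{Cov}(U,V)|\le8\alpha\|U\|_{L_2(\pi)}\|V\|_{L_2(\pi')}.\tag{A.3}$$

For vector-valued $U,V$, summing over coordinates gives

$$\Big|\sum_k\operatorname{Cov}(U_k,V_k)\Big|\le8\alpha\,\sup|U|\,\sup|V|.\tag{A.4}$$

By approximation, (A.4) holds for arbitrary $\sigma$-fields. An inequality of this form is due to Dehling and Philipp [6].

**Lemma A.1.** *For every $\varepsilon>0$ there are constants $k_0,D_0$ with the following property. Let $q\ge k_0$ and $[U]=\max_{k_0\le k\le q}\|U\|_{L_k}/k$, where $k$ runs over integers. Let $\delta>0$ and $\min\{1,8\alpha/\delta\}\le\rho\le1$. There are $G\in\mathcal A$ and $H\in\mathcal B$, each of probability at least $1-\delta$, such that*
$$[U1_G+V1_H]\le(1+\varepsilon)(1+\rho^{2/q})\max\{[U],[V],D_0EU,D_0EV\}$$
*for all nonnegative $\mathcal A$-measurable $U$ and $\mathcal B$-measurable $V$.*

*Proof.* Let $G$ be the union of the atoms whose $\pi$-mass is at most $1/\delta$ times their probability. Define $H$ likewise. Their complements have probability at most $\delta$.

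By (A.3) and the Cauchy–Schwarz inequality, the form $\operatorname{Cov}(U1_G,V1_H)$ has norm at most $\rho$ on $L_2\times L_2$. Its norm on $L_1\times L_\infty$ and on $L_\infty\times L_1$ is at most 2. Replace $U,V$ by $U1_G,V1_H$. Riesz–Thorin interpolation gives

$$|\operatorname{Cov}(U^i,V^{k-i})|\le2\rho^{2\min(i,k-i)/k}\|U\|_{L_k}^i\|V\|_{L_k}^{k-i}.$$

Normalize the maximum in the statement to 1. Put $y=2k_0^{k_0}$ and $D_0=2y^{k_0}$. For $1\le i<k_0$,

$$EU^i\le y^{k_0}EU+y^{-1}EU^{k_0}\le1.$$

Thus $EU^i\le i^i$ for all $1\le i\le q$, and the same holds for $V$. Since $\binom kii^i(k-i)^{k-i}\le k^k$, the binomial expansion yields

$$E(U+V)^k\le k^k\{k+1+4(1+\rho^{2/q})^k\},\qquad k_0\le k\le q.$$

It suffices to choose $k_0$ with $(k_0+5)^{1/k_0}\le1+\varepsilon$. □

In the next two lemmas, (B5) holds and $\kappa\in(0,1)$ is fixed. Constants may depend on $\kappa$.

**Lemma A.2.** *Consider $B$ consecutive blocks of length $\ell$, with $N=B\ell\le n$. Let $I_{bj}$, $j\le p'$, be indicators determined by the covariates in block $b$, with $EI_{bj}\le n^{-\kappa}$. If*
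$$\log p'\le\frac a2(\log^2N-\log^2\ell)-\kappa\log^2n,$$
*then $E\max_j\operatorname{av}_bI_{bj}\le n^{-c}$ for large $n$.*

*Proof.* Put $u=\kappa/(16a^2)$, $q=\lceil u^{-1}\log n\rceil$, $\delta=n^{-\kappa/2}$ and $R=\lceil\log B\rceil$. Choose $\varepsilon$ with $\log(1+2\varepsilon)=\kappa u/8$, and an integer $m$ with $(1+2\varepsilon)^{1-m}\le\varepsilon$. For $1\le r\le R$, define

$$\rho_r=\min\{1,\,8C_0(\ell2^{r-m})^{-a}/\delta\},\qquad y_r=q^{-1}\log(1/\rho_r),$$
$$M_r=2^m(1+2\varepsilon)^r\prod_{i\le r}(1+4^{-y_i}).$$

For large $n$ we have $0\le y_r\le2au$. We will use

$$2^{1-y}\le1+4^{-y}\le2^{1-y+y^2}.\tag{A.5}$$

The lower bound in (A.5) gives $M_r\ge D_02^rn^{-\kappa}$ for all $r\le R$ and large $n$.

We claim that every run of at most $2^r$ consecutive blocks admits weights $\chi_b\in\{0,1\}$, determined by the indicators in that run, such that

$$\Pr(\chi_b=0)\le r\delta,\qquad\Big[\sum_b\chi_bI_{bj}\Big]\le M_r\quad\text{for every }j.$$

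For $r\le m$ take $\chi_b=1$. For $r>m$, split the run into its first $2^{r-1}$ blocks, the next $2^{r-m}$ blocks, and the rest. Parts may be incomplete or empty. Apply the induction hypothesis to them at levels $r-1$, $r-m$ and $r-1$.

The indicators of the two outer parts generate finite $\sigma$-fields with mixing coefficient at most $C_0(\ell2^{r-m})^{-a}$. Multiply their weights by $1_G$ and $1_H$ from Lemma A.1. These events do not depend on $j$. Each outer sum has mean at most $2^{r-1}n^{-\kappa}\le M_{r-1}/D_0$. The norm of the new sum is therefore at most

$$(1+\varepsilon)(1+4^{-y_r})M_{r-1}+M_{r-m}\le M_r.$$

This proves the claim.

Next, $\sum_{r=1}^R(\log\ell+r)\ge\frac12(\log^2N-\log^2\ell)$. Hence

$$q\sum_{r\le R}y_r\ge\log p'+\tfrac\kappa2\log^2n-C\log n.$$

The upper bound in (A.5) now gives

$$(p')^{1/q}M_R/B\le Cn^{\kappa u/8-\kappa u/2+4a^2u^2}=Cn^{-\kappa u/8}.$$

Finally, $E\max_j\operatorname{av}_bI_{bj}\le q(p')^{1/q}M_R/B+R\delta$. □

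**Lemma A.3.** *Let $\zeta_i\in\mathbb R^q$ be a function of $\mathbf X_i$, and let $H_i=\zeta_i\zeta_i^\top$. Suppose that $|\zeta_i|^2\le Cq$, $\|EH_i\|\le C$ and $q^{1+1/a}n^\kappa\le\ell\le n$. Then, over any block of length $\ell$ and for large $n$,*
$$E\Big\|\ell^{-1}\sum_i(H_i-EH_i)\Big\|\le n^{-c}.$$

*Proof.* Split the block into residue classes modulo $k=\lceil(qn^{\kappa/2})^{1/a}\rceil$. It suffices to treat the average over one class, which has $m\ge cqn^{\kappa/2}$ terms.

Let $\bar H_i$ be the conditional mean of $H_i$ given the earlier terms of the class, and put $G_i=\bar H_i-EH_i$. Apply (A.4) to $G_i/\|G_i\|_{\rm F}$ and $H_i$, using the Frobenius norm and the convention $0/0=0$. This gives

$$E\|G_i\|_{\rm F}\le Cqk^{-a}\le Cn^{-\kappa/2}.$$

The martingale $M=\sum(H_i-\bar H_i)$ has increments of norm at most $Cq$. Its predictable quadratic variation satisfies $V\preceq Cq\sum\bar H_i$, so $E\|V\|\le Cqm$.

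The supermartingale bound of Tropp [16, Sections 2–3] states that $E\operatorname{tr}\exp(\pm uM-u^2V)\le q$ whenever the increments have norm at most $1/u$. It implies

$$E\|M\|\le u^{-1}\ln(2q)+uE\|V\|.$$

Taking $u=(qm)^{-1/2}$ gives $E\|M\|/m\le Cn^{-\kappa/4}\log n$. □

We now prove Lemma 3.2. Put $y=(\eta/4)\log n$. By (B6), for large $n$,

$$\log N\ge\log\ell_*+2.5y,\qquad\log\ell\le(1+1/a)\log s+1.5y.$$

By (1.2), it follows that $\log^2N-\log^2\ell\ge(2/a)\log p+4y^2$. Thus Lemma A.2 applies with $\kappa=\eta^2/16$ to any $O(p\log n)$ indicators per block whose means are at most $Cn^{-\eta/8}$.

We also need a variance bound. Let $v$ be nonrandom, with $|v|\le C\sqrt s\,\mu$ and $|v|_1\le Cs\mu$. The variables $X_i^{(j)}\mathbf X_i^\top v$ have second moments at most $Cs\mu^2$ and are bounded by $Cs\mu$. Their covariances at lag $k$ are at most $C\mu^2\min\{s,s^2k^{-a}\}$. Summing over lags, the average of $m$ consecutive terms has

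$$\text{variance at most }C\mu^2s^{1+1/a}/m.\tag{A.6}$$

Under (BK) the same holds for $W_i^{(j)}\mathbf X_i^\top v$.

**Version K.** Apply Lemma A.3 to $(\mathbf X_{iA}^\top,\mathbf W_{iA}^\top)^\top$, and note that $E\hat\Gamma^b=I$. Markov's inequality gives (K1) and (K2) with probability at least $1-n^{-c}$. By (A.6), a given block violates a given inequality in (K3) with probability at most $Cn^{-\eta/8}$. Lemma A.2 and Markov's inequality then give (K3).

**Version U.** Put $\Sigma=E\hat\Sigma$. Let $\bar x_t$ be the nonrandom path obtained from (2.2) by replacing $\hat\Sigma$ with $\Sigma$ and dropping the support restriction. With $v_t=\beta-\bar x_t$,

$$\Sigma v_t+v_t-v_{t-1}\in\mu_t\,\partial|\bar x_t|_1.$$

Taking the inner product with $v_t$ gives

$$(1+\Lambda^{-1})|v_t|^2+\mu_t|(v_t)_{A^c}|_1\le|v_t|\,(|v_{t-1}|+\sqrt s\,\mu_t).$$

Since $|v_0|\le\sqrt s\,\mu_0$, induction gives $|v_t|\le2\Lambda\sqrt s\,\mu_t$. The same display then gives $|v_t|_1\le Cs\mu_t$.

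Choose the nonrandom set

$$F=A\cup\{j:|(\Sigma v_t)_j|>\mu_t/8\text{ for some }1\le t\le T\}.$$

By (B4), $|F|\le Cs\log n$. The optimality condition shows, by induction on $t$, that $\bar x_t$ is supported in $F$.

With probability at least $1-n^{-c}$, the following three statements hold.

1. $\operatorname{av}_b\|\hat\Sigma^b_{FF}-E\hat\Sigma^b_{FF}\|\le\tau^2$. This follows from Lemma A.3.
2. $|((\hat\Sigma-\Sigma)v_t)_F|\le\tau\mu_t$ for all $t$. Indeed, by (A.6) and (BU), its second moment is at most $C\mu_t^2n^{-3\eta/4}\log n$.
3. For each $t$ and $j$, all but $\tau B/2$ blocks satisfy $|((\hat\Sigma^b-E\hat\Sigma^b)v_t)_j|\le\tau\mu_t$. This follows from (A.6) and Lemma A.2.

Statement 1 gives (U1). It also places the eigenvalues of $\hat\Sigma_{FF}$ in $[3/(4\Lambda),2\Lambda]$, and shows that $\|\hat\Sigma^b_{FF}\|\le2\Lambda$ on all but $\tau^2B$ blocks.

Let $f_t=x_t-\bar x_t$. Subtract the two optimality conditions and use monotonicity and statement 2. This gives

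$$(1+3/(4\Lambda))|f_t|\le|f_{t-1}|+\tau\mu_t.$$

Hence $|f_t|\le4\Lambda\tau\mu_t$. In particular $|x_T-\beta|\le C\sqrt s\,n^{-2}$, which proves (U3).

Fix $t$ and $j$. On most blocks, the inequality in statement 3 holds together with $\|\hat\Sigma^b_{FF}\|\le2\Lambda$. On these blocks,

$$|g_{tj}^b-(\Sigma v_t)_j|\le\tau\mu_t+\omega_n|v_t|_1+d\sqrt{2\Lambda}\,|f_t|=o(\mu_t).$$

For $j\notin F$ we have $|(\Sigma v_t)_j|\le\mu_t/8$. For $j\in F$, statement 2 gives $|g_{tj}-(\Sigma v_t)_j|\le C\tau\mu_t$. This proves (U2). □

### A.3. Proofs of Theorem 3.1 and Corollary 3.1

By continuity and symmetry of $K$, and since $N=o(nh)$, the set $\mathcal J(z)$ has between $cnh/N$ and $Cnh/N$ elements for every $z\in[0,1]$.

*Step 1: two admissible candidates.* We show that their difference $\Delta$ satisfies

$$\|\Delta\|^2\le C\Phi_nS(\Delta)+Cn^{-2}.\tag{A.7}$$

Fix $z$. Let $v$ be the level of $\Delta$ at $z$, and let $w$ be $h$ times its slope. Put $u_i=(Z_i-z)/h$ and $u_J=(z_J-z)/h$.

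Both candidates pass on at least half of $\mathcal J(z)$. On each such segment, (U1) or (K1) gives $\|w\|_J\le C|w|$. By Lemma 3.1,

$$|v+u_Jw|^2\le\frac{C\Phi_n}N\sum_{i\in J}\{\mathbf X_i^\top(v+u_iw)\}^2+C\Phi_n\Big(\frac N{nh}\Big)^2|w|^2+Cn^{-2}.$$

These $u_J$ are at least $cnh/N$ points of $[-1,1]$, spaced at least $N/(nh)$ apart. Their empirical variance is thus bounded below, so the average of the left side is at least $c(|v|^2+|w|^2)$. The middle term on the right is $o(|w|^2)$. Since $K$ is bounded below on these segments, averaging over them and integrating over $z$ proves (A.7).

*Step 2: a competitor.* Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells. On each cell, let $\theta^*$ consist of the linear Taylor polynomial of $\mathbf m^0$ at the left endpoint, together with its slope.

For $z$ in the cell and $|u-z|\le h$, the squared Taylor remainder of $m_j^0$ at $u$ is at most

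$$Ch^3\int_{|x-z|\le h}(m_j^0)''(x)^2dx.$$

The same bound holds for $h^2$ times the squared error of the slope at $z$. Put $\mathcal R=Y-\epsilon-\mathcal X\theta^*$. Integration and (B4) give

$$\|\theta^*-\theta^0\|^2+ES(\theta^*-\theta^0)+E\|\mathcal R\|_n^2\le Cs_0h^4.\tag{A.8}$$

Rounding the coefficients of $\theta^*$ to nearby rationals preserves (A.8). The search in (2.4) can therefore be confined to a countable set, which provides a measurable estimator.

*Step 3: $(\theta^*,A^0)$ is admissible with probability tending to one.* For a given segment $J$, the pair (2.3) takes boundedly many values as $z$ ranges over $|z-z_J|\le h$. Call $J$ bad if one of them fails. This event depends only on the covariates in $J$. By Lemma 3.2 it has probability at most $n^{-c}$.

Every $\mathcal J(z)$ lies in one of $O(1/h)$ runs of $M\asymp nh/N$ consecutive segments, and has at least $4\varepsilon M$ elements for a constant $\varepsilon>0$. Fix an integer $R\ge a/c$.

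If a run contains $\varepsilon M$ bad segments, then it contains at least $(\varepsilon M/4)^R$ ordered $R$-tuples of bad segments whose indices are mutually at least $\varepsilon M/(4R)$ apart. By (B5), any given tuple with this separation is entirely bad with probability at most $n^{-cR}+C(nh)^{-a}$.

By Markov's inequality, a run contains $\varepsilon M$ bad segments with probability at most $C(nh)^{-a}$. The union bound over runs is $Ch^{-1}(nh)^{-a}$, which tends to zero.

*Step 4: the basic inequality.* Lemma 3.1 of [10] states that, under (B1) and (B2), with probability at least $1-C\log p/(nh\lambda_0^2)$,

$$|\langle\epsilon,\mathcal X\theta\rangle_n|\le\sqrt2\,\lambda_0P(\theta)\quad\text{for all }\theta.$$

Choose $\lambda_0$ so that this probability tends to one and $\Phi_n\lambda_0^2=o(\lambda_1^2)$. By (A.8), with probability tending to one, both $\|\mathcal R\|_n^2$ and $S(\theta^*-\theta^0)$ are at most $\lambda_1^2s_0$.

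Work on these events and on the event of Step 3. Put $\Delta=\hat\theta-\theta^*$ and $\hat s=|\hat A|$. Comparing the values of (2.4) gives

$$S(\Delta)+\lambda_1^2\hat s\le3\lambda_0\sqrt{\hat s+s_0}\,\|\Delta\|+2\|\mathcal R\|_n\sqrt{S(\Delta)}+\lambda_1^2s_0+1/n.$$

By (A.7), the first term on the right is at most $\frac12\lambda_1^2(\hat s+s_0)+\frac14S(\Delta)+1/n$ for large $n$. The second is at most $\frac14S(\Delta)+4\lambda_1^2s_0$. Hence $S(\Delta)+\lambda_1^2\hat s\le C\lambda_1^2s_0$.

Inequality (3.1) now follows from (A.7), (A.8) and $P(\hat\theta-\theta^0)\le\sqrt{\hat s+s_0}\,\|\hat\theta-\theta^0\|$.

Under the condition of Corollary 3.1, inequality (3.1) gives $\max_j\|\hat m_j-m_j^0\|<\delta_n/2$ for large $n$. Since $\|\cdot\|_c\le\|\cdot\|$, the corollary follows. □

### A.4. Proof of Proposition 3.1

We use the Csáki–Fischer theorem [3, Theorem 5.1]. For independent pairs of $\sigma$-fields $(\mathcal A_k,\mathcal B_k)$, it states that the maximal correlation between $\bigvee\mathcal A_k$ and $\bigvee\mathcal B_k$ is the supremum of the maximal correlations of the pairs.

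Fix $a'>a$. For $\vartheta\ge2a'$, the function

$$g(x)=\tfrac{a'}2\log^2x+\vartheta\log x$$

is increasing and concave on $[1,\infty)$. For integers $x\ge1$ put $\bar w_x=c_\vartheta2^{-g(x)}$, normalized so that $\sum_x\bar w_x=\ln2$. Since $g(x)\ge2\log x$, we have $c_\vartheta\ge0.4$. Let $w_l=\bar w_l-\bar w_{l+1}$, and note that $w_l\ge\bar w_l/(l+1)$.

Independently for each integer interval with $l$ points, place a Poisson$(w_l)$ number of copies of it. Set $U_i=1$ if $i$ is covered by an interval, and $U_i=-1$ otherwise.

**Lemma A.4.** *The sequence $U$ is stationary, $EU_i=0$, and $\Pr(U_1=\dots=U_M=1)\ge c2^{-g(M)}$. The maximal correlation between $(U_i)_{i\le0}$ and $(U_i)_{i\ge k}$ satisfies*
$$\rho_U(k)\le C\vartheta2^{-\vartheta}k^{-a},$$
*where $C$ depends only on $a$ and $a'$.*

*Proof.* The number of intervals covering a given point is Poisson with mean $\ln2$, so $EU_i=0$. The number that start at 1 and cover $M$ has mean $\bar w_M$, which gives the second claim.

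Let $\zeta_x$ count the intervals that contain 0 and start at $1-x$. Let $\zeta'_y$ count those that contain $k$ and end at $k+y-1$. The other intervals that affect either side lie entirely on that side and are independent of these counts. So it suffices to bound the maximal correlation between $\zeta$ and $\zeta'$.

We use the Poisson chaos expansion; compare [8, Chapter 18]. For finitely supported $f$, put

$$e_f=\prod_x(1+f_x)^{\zeta_x}e^{-\bar w_xf_x},$$

and define $e'_f$ from $\zeta'$ in the same way. By uniqueness of generating functions, these variables span dense subspaces of the two $L_2$ spaces. They have mean one, and

$$Ee_fe_{f'}=Ee'_fe'_{f'}=\exp\sum_x\bar w_xf_xf'_x,\qquad Ee_fe'_{f'}=\exp\sum_{x,y}w_{x+y+k-1}f_xf'_y.$$

Let $H$ be the operator on $\ell_2(\bar w)$ associated with the last bilinear form. To a finite combination $\sum_ic_ie_{f_i}$ attach the tensors $F_r=\sum_ic_if_i^{\otimes r}$. Its variance is $\sum_{r\ge1}\|F_r\|^2/r!$. Its covariance with a combination of the $e'_f$ is $\sum_{r\ge1}\langle H^{\otimes r}F_r,F'_r\rangle/r!$. Hence $\rho_U(k)\le\|H\|$, the case $\|H\|>1$ being trivial.

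Put $l=x+y+k-1$. Concavity gives

$$g(x)+g(y)\le2g(l/2),\qquad w_l\le\bar w_l(a'\log l+\vartheta)/l.$$

Moreover, $g(l)-g(l/2)=a'\log l+\vartheta-a'/2$. Each $l>k$ arises from at most $l$ pairs $(x,y)$. Bounding the operator norm by the Hilbert–Schmidt norm,

$$\|H\|^2\le\sum_{x,y}\frac{w_l^2}{\bar w_x\bar w_y}\le C4^{-\vartheta}\sum_{l>k}\frac{(a'\log l+\vartheta)^2}{l^{1+2a'}}\le C\vartheta^24^{-\vartheta}k^{-2a}.\qquad\square$$

We now prove the proposition. Choose $u$ with $1-\xi/2<u<\min\{1,\sqrt\gamma\}$, and $a'>a$ with $a'u^2<a\gamma$. Take a constant $\vartheta$ so large that $\rho_U(k)\le C_0k^{-a}$.

Let $s'=4^m$ be the largest power of 4 not exceeding $s$. The matrix $(\mathbf 1_4\mathbf 1_4^\top-2I_4)^{\otimes m}$ is a Hadamard matrix whose row sums equal $\sqrt{s'}$.

Let $V_i$ be independent random signs. At time $i$, let the first $s'$ covariates be $V_i$ times an independently and uniformly chosen row. Let the others be $V_iU_i^j$, where the $U^j$ are independent copies of $U$. Take $m_j^0\equiv C_1$ for $j\le s'$ and zero otherwise, with independent $N(0,\sigma^2)$ errors. This law belongs to $\mathcal P_n^K$.

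Cover $\{1,\dots,n\}$ by $\lceil n/k\rceil$ disjoint intervals of length $k=\lfloor n^u\rfloor$. To each of these intervals, and to each of the $n$ singletons, assign its own set of $\lfloor(p-s')/(2n)\rfloor$ inactive columns.

The product $pw_k$ grows faster than every power of $n$. Hence, with probability tending to one, each such interval $I$ occurs in the Poisson processes of at least $n^8$ of its columns. Conditionally on which columns these are, their sequences $U^j$ are independent with mean $1_I$. By Hoeffding's inequality, with probability tending to one, their average is within $n^{-3}$ of $1_I$ in every coordinate, simultaneously for all $I$.

The averages for the covering intervals add up to within $n^{-2}$ of $\mathbf 1_n$. The averages for the singletons form a matrix within $n^{-3}$ of the identity, entrywise. They can therefore remove the remaining error exactly, with coefficients of $\ell_1$ norm at most $2/n$. We obtain a vector $v$, supported off $A^0$, with

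$$\mathbf X_i^\top v=C_1\sqrt{s'}\,V_i=\mathbf X_i^\top\mathbf m^0\quad\text{for all }i,\qquad|v|_1\le C_1\sqrt{s'}(n/k+2)=o(s).$$

The candidate $\tilde\theta-\theta^0+(v,0)$ has the same value of $L$ as $\tilde\theta$. Optimality of $\tilde\theta$ gives

$$C_1s'-P(\tilde\theta-\theta^0)\le P(\tilde\theta)\le P(\tilde\theta-\theta^0)+|v|_1.$$

Since $s'>s/4$, the proposition follows. □

### A.5. Proof of Theorem 3.2

**Upper bound.** Take $nh=n^{\max\{4/5,\varrho\}+2\eta}$ with $\eta$ small, and $\lambda_1=h^2\log n$. The conditions of Theorem 3.1 hold, and all bounds in its proof are uniform over the class. Hence $D\le Ch^2\log^2n$ with probability tending to one. This proves (i).

For the lower bounds, the errors are independent $N(0,\sigma^2)$ variables, independent of the covariates. Let $\psi_0\ne0$ be a smooth function supported in $(0,1)$, with $|\psi_0|,|\psi_0''|\le C_1$.

**The term $n^{-2/5}$.** Let all covariates be independent random signs, and put $M=\lceil n^{1/5}\rceil$. For $j\le s$ and a small constant $\varepsilon$, consider

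$$m_j(z)=\varepsilon M^{-2}\sum_{k=1}^M\omega_{jk}\psi_0(Mz-k+1),\qquad\omega_{jk}\in\{-1,1\}.$$

The Varshamov–Gilbert bound gives $2^{sM/8}$ arrays $\omega$ at mutual Hamming distance at least $sM/8$. Since $\sqrt x\ge x/\sqrt M$ on $[0,M]$, the corresponding functions are at least $c\varepsilon M^{-2}$ apart in the loss $D$. The Kullback divergences are at most $C\varep^2nsM^{-4}\le C\varepsilon^2sM$. Fano's inequality [17, Theorem 2.5] shows that $D\ge cn^{-2/5}$ with worst-case probability bounded away from zero.

**The term $(\ell_*/n)^2$.** Fix $0<u<\varrho$ with $u\le1$, and put $n_0=\lfloor n^u\rfloor$. Write $\xi_a=(1+1/a)\xi$. Since $u^2-\xi_a^2<\gamma$, we can choose $a'>a$ with

$$a'(u^2-\xi_a^2)<a\gamma.\tag{A.9}$$

Let $s'$ be the largest power of 2 not exceeding $s$. Put

$$k_1=\max\{1,\lfloor(C_0s'/6)^{1/a}\rfloor\},\qquad L_0=s'k_1=n^{\xi_a+o(1)}.$$

Use Lemma A.4 with $\vartheta=a'\log L_0+\vartheta_0$, where $\vartheta_0$ is a large constant.

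*The design.* Form $G=\lfloor p/s'\rfloor\ge2$ groups of $s'$ covariates. One group, indexed by $\iota$, is active. Put $U^\iota\equiv1$, and give each other group $j$ an independent copy $U^j$ of $U$.

Divide the first $n_0$ time points into cells of length $k_1$. Mark each cell independently with probability $1/s'$. Take independent random signs $V_i$, and a Hadamard matrix of order $s'$ whose first row is $\mathbf 1^\top$.

- At a time $i$ in the $\nu$th marked cell, group $j$ equals $V_iU_\nu^j\mathbf 1$.
- At a time in an unmarked cell, each group is a uniformly chosen row other than the first, with a random sign. These choices are independent over groups and times.
- All remaining covariates, including those at times $i>n_0$, are independent random signs.

Orthogonality of the rows and $EU_\nu=0$ give $\Sigma_i=I$.

*Verification of (B5).* Consider one event determined by the covariates up to time $t$, and one determined by those from time $t+k$ onwards. We may assume $t+k\le n_0$.

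Suppose first that $t$ and $t+k$ lie in different cells. Let $m$ be the number of marked cells strictly between these two cells. Given the marks, the covariance of the two events is at most $\rho_U(m+1)$ in absolute value, by the Csáki–Fischer theorem. By stationarity of $U$, their conditional probabilities depend on disjoint sets of marks, and so are independent. The unconditional covariance is therefore at most $E\rho_U(m+1)$ in absolute value.

For $k\ge4L_0$, the binomial variable $m$ has mean at least $k/(2L_0)$. Chernoff's bound then gives $E(m+1)^{-a}\le C(L_0/k)^a$, and this is trivial for smaller $k$. Thus

$$E\rho_U(m+1)\le C(a'\log L_0+\vartheta_0)2^{-\vartheta_0}L_0^{a-a'}k^{-a}\le\tfrac12C_0k^{-a}$$

for large $\vartheta_0$, uniformly in $L_0\ge1$.

If the two times share a cell, then $k<k_1$. The same argument applies conditionally on that cell being unmarked. Removing this conditioning changes the covariance by at most $3/s'\le\frac12C_0k^{-a}$. This proves (B5).

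*Indistinguishable groups.* Put $w=n_0/n$ and $\psi(z)=w^{3/2}\psi_0(z/w)$. This function satisfies (B3), and $\|\psi\|=w^2\|\psi_0\|$. If $u=1$, take $\psi\equiv C_1$ instead. Give each covariate in group $\iota$ the coefficient $\psi$, and all others the coefficient zero. Then

$$Y_i=s'\psi(Z_i)V_i\,I(i\text{ lies in a marked cell})+\epsilon_i.$$

Let $\iota$ be uniformly distributed, and reveal the marks and the $V_i$ to the statistician. Let $\bar\nu$ be the number of marked cells. Given $\iota$, the law of $(U^j_\nu)_{j\le G,\,\nu\le\bar\nu}$ is that of $G$ independent copies of $U$, conditioned on $U^\iota_1=\dots=U^\iota_{\bar\nu}=1$. The posterior of $\iota$ is therefore uniform on

$$\mathcal T=\{j:U^j_1=\dots=U^j_{\bar\nu}=1\}.$$

We claim that $|\mathcal T|\ge2$ with probability tending to one. If $u<\xi_a$, then $E\bar\nu\to0$, and the claim is clear. Otherwise put $M=\lceil(1+n_0/L_0)\log n\rceil$. Then $\Pr(\bar\nu>M)\to0$, and

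$$g(M)=\tfrac{a'}2\{\log^2(ML_0)-\log^2L_0\}+\vartheta_0\log M=\tfrac{a'}2(u^2-\xi_a^2+o(1))\log^2n.$$

By (A.9), $G2^{-g(M)}\to\infty$. The claim follows from Lemma A.4.

Given any estimator, select the group in which the sum of the norms $\|\hat m_j\|$ is largest. This selection is wrong with probability at least $1/2-o(1)$. When it is wrong, the triangle inequality gives $D\ge s'\|\psi\|/s\ge\|\psi\|/2$.

For $\varrho>1$, the choice $u=1$ proves (iii). For $4/5<\varrho<1$, taking $u$ close to $\varrho$ proves (ii). For $\varrho\le4/5$, statement (ii) follows from the term $n^{-2/5}$. □
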